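# The Uniform Convergence of Nearest Neighbor Regression Estimates for Strongly Mixing Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Devroye's uniform consistency theorems for the $k_n$-nearest neighbor regression estimate are extended from independent to strongly mixing observations. We assume a compactly supported design in $R^d$, a continuous regression function, noise with bounded conditional first moment, a semialgebraic norm, and $k_n/n\to0$. Let the mixing coefficients be $O(m^{-a})$ and the noise tails $O(y^{-t})$, with $a>0$ and $t>1$, and put $r=t(a+1)/(a+t)$. The estimate converges uniformly in probability if $n/k_n^r\to0$. For nondecreasing $k_n$, it does so with probability one if $\sum k_n^{-r}<\infty$. These conditions do not involve $d$, and neither can be weakened over this class of processes. Sharp conditions are also found for exponential mixing rates and exponential tails.**

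## I. Introduction

A function that is to be estimated or minimized must often be measured on a running system. Successive inputs are then dependent, a disturbance may persist over many measurements, and one output may influence the next input. We ask how many neighbors must be averaged to recover the function uniformly in these circumstances.

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be identically distributed in $R^d\times R$. Let $X_i$ have distribution $G$ with support $B$. Given $X_i=x$, let $Y_i$ have distribution $F_x$ with mean $Q(x)$, and write $Z_i=Y_i-Q(X_i)$. Order the first $n$ pairs by increasing $\|X_i-x\|$, smaller indices first in case of ties, to obtain $(X_i^x,Y_i^x)$. The nearest neighbor estimate [1], [2] with probability vector $(v_{n1},\dots,v_{nn})$ is

$$q_n(x)=\sum_{i=1}^n v_{ni}Y_i^x .\tag{1}$$

Equal weights on the first $k$ neighbors give the $k$-nearest neighbor estimate $q_{n,k}$. The error is $\|q_n-Q\|_\infty=\sup_{x\in B}|q_n(x)-Q(x)|$.

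For independent pairs, compact $B$, continuous $Q$, the maximum norm and $k_n/n\to0$, Devroye [1, Theorems 2 and 3] proved that $q_{n,k_n}$ converges uniformly in two situations. In the first, the noise is exponential and $k_n/\log n\to\infty$; the convergence is then with probability one. In the second, the noise has bounded conditional moments of order $t>2d+1$ and $n^{2d}/k_n^{t-1}$ tends to zero (convergence in probability) or is summable (with probability one). Refinements and rates for independent data are given in [3]–[6]. The dependent sampling model of [1, Theorem 5] still makes the responses independent given all the inputs.

We measure dependence by the strong mixing coefficient

$$\alpha(m)=\sup|P(A\cap A')-P(A)P(A')|,$$

where the supremum is over all $j$, all events $A$ determined by the first $j$ pairs, and all events $A'$ determined by the pairs from $j+m$ on.

Collomb [7] treated nearest neighbor estimates under the more restrictive $\varphi$-mixing condition. Uniform results under strong mixing mostly concern kernel estimates and aim at rates [8]–[10]. If $\alpha(m)=O(m^{-a})$ and $t$ moments exist, Hansen [9] needs $t>2$, at least $a>d+1$, and bounds on marginal and joint densities. For an equispaced design on the line, the almost sure result of Matsuoka and Torrent [10] needs $t>4$ and $a>4$. Escanciano [11] uses the stronger $\beta$-mixing coefficients, with $t>2$ and $a>t/(t-2)$. Bouka [12] obtains weak uniform consistency of nearest neighbor estimates for spatial data, with sub-Gaussian noise independent of the design and two-sided bounds on the probabilities of balls. Gao, Hou and Lin [13] study nearest neighbor distances at a fixed point under strong mixing and leave a uniform theory open.

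Our main result covers every $a>0$ and $t>1$ and needs no densities. Under Condition C0 below, for every $\epsilon>0$ there are $C,c>0$ with

$$P\{\|q_{n,k}-Q\|_\infty>\epsilon\}\le C\,n\,k^{-t(a+1)/(a+t)},\qquad k\le cn .\tag{2}$$

This order is attained whenever it is less than one. The exponent is the one in Rio's Fuk–Nagaev inequality for a *single* sum [14, Ch. 6]. A union bound would multiply the right side by a power of $n$ depending on $d$, whereas (2) loses only a constant. Dimension-free mixing conditions were obtained by Rio [14, Ch. 7] for empirical distribution functions, using the product structure of orthants. Independent data are a special case of our theorems, but the contribution lies in the dependent case.

Sections II and III give conditions for convergence, and Section IV bounds the probability of error. Sections V and VI treat nonstationary sampling and optimization. The proofs are collected in the Appendix.

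## II. Estimation with Slow Mixing or Heavy Noise

*Condition C0:* $B$ is compact, $Q$ is continuous on $B$, and $\sup_{x\in B}\int|y-Q(x)|\,dF_x(y)<\infty$. The unit ball of the norm is semialgebraic, that is, a finite Boolean combination of polynomial inequalities.

The maximum, Euclidean and $\ell_1$ norms all qualify.

*Condition C1:* $v_{n1}\ge\dots\ge v_{nn}$, and $\sum_{i>cn}v_{ni}\to0$ for every $c>0$.

Put $K_n=1/v_{n1}$. For the $k_n$-nearest neighbor estimate, $K_n=k_n$ and C1 says that $k_n/n\to0$.

Dependence and noise enter through one function. Let $\psi$ be positive and nonincreasing on $[1,\infty)$ with $\psi(1)=1$, and suppose that for some $1<r_1\le r_2<\infty$ and some $C$,

$$s^{-r_2}/C\le\psi(sh)/\psi(h)\le Cs^{-r_1},\qquad s,h\ge1.\tag{3}$$

*Condition C2:* There is a $C$ such that for each $h\ge1$ one can find an integer $L\ge1$ and a number $b\ge1$ with

$$Lb\le Ch,\qquad \alpha(L)/L\le C\psi(h),\qquad \sup_iE\{|Z_i|I_{\{|Z_i|>b\}}\}\le Ch\psi(h).$$

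*Theorem 1:* Assume C0, C1 and C2. If $n\psi(K_n)\to0$, then $\|q_n-Q\|_\infty\to0$ in probability. If

$$\sum_{n=1}^\infty\psi\Big(\inf_{m\ge n}K_m\Big)<\infty,$$

then $\|q_n-Q\|_\infty\to0$ with probability one.

Three cases are listed below, with $a>0$, $t>1$ and $0<\kappa,\gamma\le\infty$. We write $\Lambda_\kappa(h)=(1+\kappa\log h)^{1/\kappa}$ and $\Lambda_\infty=1$. The value $\kappa=\infty$ stands for bounded noise, and $\gamma=\infty$ means that $\alpha(m)=0$ for large $m$.

| Case | $\alpha(m)$ | $P\{\lvert Z_i\rvert>y\}$ | $\psi(h)$ | $\tau(h)$ |
|---|---|---|---|---|
| A | $O(m^{-a})$ | $O(y^{-t})$ | $h^{-t(a+1)/(a+t)}$ | $h^{t/(a+t)}$ |
| B | $O(m^{-a})$ | $O(e^{-cy^\kappa})$, some $c>0$ | $(\Lambda_\kappa(h)/h)^{a+1}$ | $h/\Lambda_\kappa(h)$ |
| C | $O(e^{-cm^\gamma})$, some $c>0$ | $O(y^{-t})$ | $h^{-t}\Lambda_\gamma(h)^{t-1}$ | $\Lambda_\gamma(h)$ |

In each case C2 holds with $L=\lceil A\tau(h)\rceil$ and $b=Ah/\tau(h)$ for a large constant $A$. In each case the resulting conditions are also necessary.

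*Theorem 2:* Fix $d$, the norm, one of the cases A, B, C, and its exponents. There is a stationary sequence in that case, satisfying the distributional assumptions of C0, such that for every $\{k_n\}$ with $k_n/n\to0$:

i) $\|q_{n,k_n}-Q\|_\infty\to0$ in probability only if $n\psi(k_n)\to0$;

ii) for nondecreasing $k_n$, $\|q_{n,k_n}-Q\|_\infty\to0$ with probability one only if $\sum\psi(k_n)<\infty$.

Consider noise with bounded conditional variance, which was left open in [1]. In every dimension, uniform convergence in probability holds if $k_n/n\to0$ and $k_n$ grows faster than $\sqrt n$ for independent data, than $\sqrt{n\log n}$ for geometric mixing, or than $n^{3/4}$ when $\alpha(m)=O(1/m)$. Case C with $\gamma=\infty$ contains [1, Theorem 3].

The necessity in Theorem 2 refers to the whole class of processes. Our examples repeat design points, and a particular process may need fewer neighbors.

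## III. Estimation with Fast Mixing and Light Noise

When both the mixing coefficients and the tails decay exponentially, a power of $\log n$ is the right threshold.

*Theorem 3:* Let $0<\gamma\le\infty$.

i) Assume C0 and C1. Suppose that for some $c>0$, $\alpha(m)=O(e^{-cm^\gamma})$ and $\sup_{x\in B}\int e^{c|y-Q(x)|}dF_x(y)<\infty$. If $K_n/(\log n)^{1+1/\gamma}\to\infty$, then $\|q_n-Q\|_\infty\to0$ with probability one.

ii) There is a stationary sequence of this kind, with bounded noise, for which $\|q_{n,k_n}-Q\|_\infty\to0$ in probability only if $k_n/(\log n)^{1+1/\gamma}\to\infty$.

Part i) contains [1, Theorem 2]. It follows from conventional blocking, as for kernel estimates [8], and is included to complete the list of cases.

## IV. Rate of Convergence

As in [1, Sec. V], we study the probability of an error of fixed size. We do not treat tolerances that shrink with $n$.

*Theorem 4:* i) Assume C0 and C2. For every $\epsilon>0$ there are $C,c>0$ such that for all $n$ and $1\le K\le cn$,

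$$P\{\|q_{n,k}-Q\|_\infty>\epsilon\text{ for some }K\le k\le cn\}\le Cn\psi(K).$$

ii) For the sequences of Theorem 2 there is a $c'>0$ such that

$$P\{\|q_{n,k}-Q\|_\infty\ge1\}\ge c'\min(1,n\psi(k)),\qquad 1\le k\le n/2 .$$

The constants in i) may depend on $d$. Since the bound holds simultaneously in $k$, it covers any data-dependent choice of $k$ between $K$ and $cn$.

## V. Estimation with Nonstationary Sampling

Suppose now that $X_n$ has distribution $\theta_nG+(1-\theta_n)G_n$, where $\theta_n\in[0,1]$ and $G_n$ is a nonrandom distribution on $B$. Given $X_n=x$, the response $Y_n$ still has distribution $F_x$. Put $\beta_n=\theta_1+\dots+\theta_n$.

*Theorem 5:* Theorems 1, 3 i) and 4 i) hold in this model if $cn$ is replaced by $c\beta_n$ in Condition C1 and in Theorem 4 i).

This complements [1, Theorem 5]. That theorem needs no mixing of the inputs, while ours needs no conditional independence of the responses.

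## VI. An Application in Optimization

Following the idea of [1, Sec. VII], let $X_n^*$ minimize $q_n$ among $X_1,\dots,X_n$.

*Theorem 6:* Under the hypotheses of Theorem 1 or 3 i), or of their versions in Theorem 5, $Q(X_n^*)\to\min_BQ$ in the corresponding mode of convergence.

## Appendix

The upper bounds are proved in the model of Section V; identically distributed data have $\beta_n=n$. The letter $C$ denotes constants that do not depend on $n$, on the scales $K$, $h$, $s$, or on the sets involved. Upper bounds for suprema may be read as bounds on outer probability.

Let $U$ and $V$ be measurable for two $\sigma$-fields with mixing coefficient at most $\alpha$. For real variables [14, Ch. 1],

$$|\mathrm{cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty .\tag{4}$$

For vectors of Euclidean length at most one, in any dimension,

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le10\alpha .\tag{5}$$

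Inequality (5) is due to Dehling and Philipp [15]; it also follows from (4) and Grothendieck's inequality.

We often cut a time interval into consecutive pieces of length $L$, the last possibly shorter. Functions of the odd-numbered pieces then have mixing coefficient at most $\alpha(L)$ between past and future. The same holds for the even-numbered pieces.

In the first lemma, the number of coordinates does not multiply the mixing coefficient. The dyadic induction is modeled on the proofs of moment inequalities for $\rho$-mixing sequences [16].

*Lemma 1:* Let $p\ge2$ and $\eta>0$. Let $U_1,\dots,U_N$ be centered random vectors in $R^M$. Suppose that, for every $j$, the mixing coefficient between $(U_1,\dots,U_j)$ and $(U_{j+1},\dots,U_N)$ is at most $\alpha$. Suppose also that $|U_j(l)|\le\sigma$ and $\sum_jEU_j(l)^2\le\sigma^2$ for every coordinate $l$. Then for $x>0$,

$$P\Big\{\max_l\Big|\sum_jU_j(l)\Big|\ge x\Big\}\le C_{p,\eta}N^{1+\eta}\big(\alpha+M(\sigma/x)^p\big).$$

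*Proof:* Take $x=1$ and define $\varepsilon$ by $1+2\varepsilon=2^\eta$. There is an $A=A(p,\eta)$ such that, for real $y,z$,

$$|y+z|^p\le(1+\varepsilon)(|y|^p+|z|^p)+A|yz|^{p/2}.$$

Indeed, the first term suffices when $|y/z|$ is very small or very large, and the second suffices otherwise. For $y\in R^M$ put

$$\phi(y)=\min(1,\|y\|_p^p),\qquad \chi(y)=\big(|y(l)|^{p/2}\big)_{l\le M}\,I_{\{\|y\|_p\le1\}}.$$

Then $\|\chi(y)\|_2^2\le\phi(y)\le1$, and

$$\phi(y+z)\le(1+\varepsilon)(\phi(y)+\phi(z))+A\langle\chi(y),\chi(z)\rangle.\tag{6}$$

This is trivial if $\|y\|_p>1$ or $\|z\|_p>1$, and follows by summing over coordinates otherwise.

Let $\vartheta=\min(1,\varepsilon/(9A))$ and $\sigma'=\sigma/\sqrt\vartheta$. We may assume $N\alpha\le\vartheta$, since otherwise there is nothing to prove. Let $f(y)=y^2/2$ for $|y|\le1$ and $f(y)=|y|-1/2$ elsewhere. Then $|f'|\le1$ and $f(y+z)\le f(y)+f'(y)z+z^2/2$. If $S$ is a sum of consecutive $U_j$, adding one term at a time and using (4) gives

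$$P\{|S(l)|>\sigma'\}\le2Ef(S(l)/\sigma')\le8N\alpha+\vartheta\le9\vartheta .$$

By the Cauchy–Schwarz inequality, $E\chi(S)(l)\le\sigma'^{p/2}+(9\vartheta E\{\chi(S)(l)^2\})^{1/2}$. Hence

$$\|E\chi(S)\|_2^2\le2M\sigma'^p+18\vartheta E\phi(S).$$

For sums $S,S'$ over adjacent intervals, (5) now yields

$$E\langle\chi(S),\chi(S')\rangle\le10\alpha+2M\sigma'^p+9\vartheta\big(E\phi(S)+E\phi(S')\big).$$

Let $\Phi_s$ be the largest value of $E\phi(S)$ over sums of at most $2^s$ consecutive terms, and let $R=A(10\alpha+2M\sigma'^p)$. By (6), $\Phi_{s+1}\le2^{1+\eta}\Phi_s+R$. Since $\Phi_0\le M\sigma^p$, we get $\Phi_s+R\le2^{s(1+\eta)}(M\sigma^p+R)$. The probability to be bounded is at most $\Phi_s$ with $N\le2^s<2N$. Q.E.D.

A *cylinder* is a set $I\times A\subset R^{1+d}$, where $I$ is an interval of times and $A$ is an open or closed ball, possibly of radius zero. The next lemma uses Clarkson's sampling argument [19]; see also [20].

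*Lemma 2:* There are $C$ and $\omega$, depending only on the semialgebraic norm, with the following property. For every finite measure $\nu$ on $R^{1+d}$ and every $w>0$, there are at most $C(1+\nu(R^{1+d})/w)^\omega$ pairs of Borel sets $F^-\subset F^+$ with $\nu(F^+\setminus F^-)\le w$ such that every cylinder lies between the members of some pair.

*Proof:* We may assume that $\nu$ is a probability measure and $w<1$. Every cylinder is a Boolean combination of a bounded number of sets $\{f>0\}$, with $f$ in a fixed space $V$ of polynomials of finite dimension $l$. Pairs for the constituents give a pair for the combination, and their widths add. So it suffices to treat the sets $\{f>0\}$.

For $f_1,\dots,f_j\in V$ with $j\le l$, let $W(f_1,\dots,f_j)$ be the set where one of these functions is positive and another is negative. These sets form a Vapnik–Chervonenkis class. By [21], some set $S$ of at most $Cw^{-3}$ points meets each of them that has measure greater than $w$. Add $l$ points to $S$ so that no nonzero member of $V$ vanishes on $S$.

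Given $f\ne0$, consider all members of $V$ that are $\ge0$, $\le0$ or $=0$ at each point of $S$ according as $f$ is positive, negative or zero there. They form a pointed polyhedral cone. By Carathéodory's theorem, $f$ is a combination, with strictly positive coefficients, of generators $f_1,\dots,f_j$ of at most $l$ extreme rays. The set $W(f_1,\dots,f_j)$ misses $S$, so its measure is at most $w$. Also, $\{f>0\}$ lies between

$$F^+=\bigcup_i\{f_i>0\}\quad\text{and}\quad F^-=F^+\setminus W(f_1,\dots,f_j).$$

Each extreme ray lies on a line defined by vanishing at $l-1$ points of $S$. At most $2|S|^{l-1}$ rays therefore occur as $f$ varies, and the number of pairs is polynomial in $1/w$. Q.E.D.

If $\zeta$ is a nonnegative random measure with $E\zeta\le\nu$, and $F^-\subset D\subset F^+$ for one of these pairs, then

$$|\zeta(D)-E\zeta(D)|\le w+\max_\pm|\zeta(F^\pm)-E\zeta(F^\pm)|.\tag{7}$$

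Let $\{g_i\}$ be one of the three sequences $\{1\}$, $\{Z_i^+\}$, $\{Z_i^-\}$. Define

$$\xi(F)=\sum_{i=1}^ng_iI_{\{(i,X_i)\in F\}},\qquad\bar\xi=E\xi,\qquad\lambda(F)=\sum_{i=1}^nP\{(i,X_i)\in F\}.$$

By C0, $\bar\xi\le C_0\lambda$ for some $C_0\ge1$. For a set $J$ of times, write $F_J=F\cap(J\times R^d)$, and let $\xi|_J$ be the restriction of $\xi$ to $J\times R^d$. Put

$$\Delta(n,K)=\sup\{|\xi(D)-\bar\xi(D)|:\ D\text{ a cylinder},\ \lambda(D)\le K\}.$$

Given $K\ge1$ and $0<\delta\le1$, apply Lemma 2 with $\nu=2C_0\lambda$ and $w=\delta K$. Let $\mathcal F$ consist of the members of the pairs needed for cylinders with $\lambda(D)\le K$. Then $|\mathcal F|\le Cn^\omega$, and $\lambda(F)\le2K$ for $F\in\mathcal F$.

*Lemma 3:* Assume C0 and C2. For each $\delta>0$ there is a $C$ such that

$$P\{\Delta(n,K)>\delta K\}\le Cn\psi(K),\qquad n,K\ge1.$$

*Proof:* It suffices to prove this for $\delta\le1$ with $43\delta K$ in place of $\delta K$. Put $u=n\psi(K)$. By enlarging $C$, we may assume that $K$ exceeds, and $u$ is below, any fixed positive constant. In particular $u\le1$ and $n\le CK^{r_2}$. Extend $\psi$ by $\psi(h)=h^{-r_1}$ for $h<1$, so that (3) holds for all $h>0$.

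The last inequality of C2 holds for $g_i$ in place of $|Z_i|$. Since $L,b\le Ch$, Condition C2 also gives

$$\alpha(j)\le Cj^{1-r_1},\qquad P\{g_i>y\}\le Cy^{-r_1}.\tag{8}$$

Fix an even integer $p\ge4(r_2+1)(\omega+1)$, and set

$$c=\frac{r_1-1}{p+1},\qquad\eta=\frac c{6r_2},\qquad\ell=\lceil K^{-c}/\psi(K)\rceil .$$

Then $c<1$, $K/C\le\ell\le CK^{r_2}$ and $\ell\psi(K)\le CK^{-c}$.

*Step 1: Short intervals.* Call an interval $I\subset\{1,\dots,n\}$ *rough* if

$$|\xi(F_{I'})-\bar\xi(F_{I'})|>K^{1-\eta}$$

for some $F\in\mathcal F$ and some subinterval $I'\subset I$. This event depends only on the observations in $I$, and an interval containing a rough interval is rough. We claim that

$$P\{I\text{ is rough}\}\le\pi:=CK^{-\eta}\qquad\text{if }|I|\le\ell.\tag{9}$$

Take $L,b$ from C2 for $h=K^{1-4\eta}$. By (3), $\ell\psi(h)\le CK^{-2\eta r_2}$. Thus $\sum_{i\in I}g_iI_{\{g_i>b\}}$ has mean at most $Ch$. By Markov's inequality, outside an event of probability $CK^{-3\eta}$, the terms $g_iI_{\{g_i>b\}}$ and their means contribute at most $K^{1-\eta}/2$ to every deviation.

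For the terms $g_iI_{\{g_i\le b\}}$, cut $I$ into $N_0$ pieces of length $L$. For each set $F_{I'}$, the sum over a piece lies in $[0,Ch]$, and the means of these sums add up to at most $CK$. Apply Lemma 1 to the centered sums over the pieces of each parity, with

$$\sigma=C(hK)^{1/2}=CK^{1-2\eta},\qquad x=K^{1-\eta}/4,\qquad M\le\ell^2|\mathcal F| .$$

If $N_0=1$, there is no mixing term. Otherwise $N_0\le2\ell/L$, and

$$N_0^{1+\eta}\alpha(L)\le C\ell^{\eta}\,\ell\psi(h)\le CK^{-\eta}.$$

Finally, $\sigma/x=CK^{-\eta}$, while $N_0^{1+\eta}M$ is bounded by a fixed power of $K$. Choosing the moment exponent in Lemma 1 large enough proves (9). We may assume $\pi\le1$.

*Step 2: Removing a few windows.* Let $m$ be a fixed integer, chosen below, and let $1\le|I|\le\ell$. Call $J\subset I$ *admissible* if $I\setminus J$ is a union of at most $m$ disjoint intervals that are not rough. The set $J=I$ is admissible. Choose an admissible $J$ minimizing

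$$H=(\xi+\bar\xi)(J\times R^d),$$

with a fixed rule for ties. Both $J$ and $H$ depend only on the observations in $I$, and

$$|(\xi-\bar\xi)(F_{I\setminus J})|\le mK^{1-\eta},\qquad F\in\mathcal F.\tag{10}$$

We show that

$$P\{H>h\}\le C|I|\psi(h)\quad(0<h\le K),\qquad E\{HI_{\{H>K\}}\}\le C|I|K\psi(K).\tag{11}$$

The argument adapts the stopping idea of Hoffmann-Jørgensen [17]. For any $h\ge1$, take $L,b$ from C2 and cut $I$ into pieces of length $L$. Scan the pieces from left to right until the scanned stretch first becomes rough. Remove the current piece and the next one, and start a new scan after them.

Let $z_j$ be the maximum, over starting pieces, of the probability of at least $j$ removals, so that $z_0=1$. The event that the first removal occurs at a given piece is separated by $L$ time points from the remaining scan, if any remains. Summing over that piece gives

$$z_j\le\pi z_{j-1}+|I|\alpha(L)/L,\qquad\text{hence}\qquad z_m\le\pi^m+C|I|\psi(h).$$

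If there are fewer than $m$ removals, the removed set is admissible, and

$$H\le2mL(b+C_0)+\sum_{i\in I}g_iI_{\{g_i>b\}}.$$

The first term is at most $Ch$. The second exceeds $h$ with probability at most $C|I|\psi(h)$. Rescaling $h$ and using (3), we obtain $P\{H>h\}\le C|I|\psi(h)+\pi^m$ for all $h>0$, the bound being trivial for $h$ below a constant.

Also $H\le\sum_{i\in I}(g_i+C_0)$, so (8) gives $P\{H>h\}\le C\ell^{1+r_1}h^{-r_1}$. Therefore

$$P\{H>h\}\le C|I|\psi(h)+\min(\pi^m,\,C\ell^{1+r_1}h^{-r_1}).$$

The minimum has integral at most $C\pi^{m(1-1/r_1)}\ell^{1+1/r_1}$ over $h>0$. Choose $m$, depending only on $\eta,r_1,r_2$, so that this quantity and $\pi^m$ are both at most $CK^{-r_2}$, and hence at most $C\psi(K)$. Since $\int_K^\infty\psi\le CK\psi(K)$, (11) follows.

If $n\le\ell$, take $I=\{1,\dots,n\}$. By (7) and (10), $\Delta(n,K)\le\delta K+mK^{1-\eta}+H$, and (11) with $h=\delta K$ finishes the proof.

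Assume from now on that $n>\ell$, so that $u\ge K^{-c}$. Cut $\{1,\dots,n\}$ into blocks $I_1,\dots,I_N$ of length $\ell$. Then $N\le2K^c$, and (8) gives

$$N^p\alpha(\ell)\le CK^{cp+1-r_1}=CK^{-c}\le Cu.\tag{12}$$

Construct $J_j$ and $H_j$ in each block, and let $J=\bigcup J_j$. Write

$$\xi=\zeta+\xi|_J-\bar\xi|_J,\qquad\text{where }\zeta=\xi|_{J^c}+\bar\xi|_J .$$

We bound the deviation of each of these three nonnegative random measures from its mean, over cylinders with $\lambda(D)\le K$.

*Step 3: The measure $\zeta$.* For $F\in\mathcal F$ let $R_j(F)=(\xi-\bar\xi)(F_{I_j\setminus J_j})$. Then

$$\zeta(F)-E\zeta(F)=\sum_j\big(R_j(F)-ER_j(F)\big).$$

By (10), $|R_j(F)|\le mK^{1-\eta}$. Also $\sum_jE|R_j(F)|\le2\bar\xi(F)\le CK$. Lemma 1 thus applies to each parity with $\sigma=CK^{1-\eta/2}$ and $x=\delta K$. By (12) and a large choice of the moment exponent, its bound is at most $Cu$. Since $E\zeta\le2C_0\lambda$, (7) shows that the deviation of $\zeta$ is at most $3\delta K$ outside an event of probability $Cu$.

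*Step 4: The windows.* Let $\chi$ be $\xi|_J$ or $\bar\xi|_J$. Its mass on block $j$ is at most $H_j$, and $E\chi\le\bar\xi$. By (11), the part of $\chi$ on blocks with $H_j>K$ vanishes outside an event of probability $Cu$. The mean mass of this part is at most $CuK\le\delta K$.

For $s=0,1,\dots$, put $h_s=K2^{-s}$ and $w_s=\delta K2^{-s/4}$. Let $\chi_s$ be the part of $\chi$ on blocks with $h_s/2<H_j\le h_s$, and let $\nu_s=E\chi_s$. By (11) and (3),

$$\nu_s(R^{1+d})\le Cnh_s\psi(h_s/2)\le CuK2^{sr_2}.$$

Apply Lemma 2 to $\nu_s$ and $w_s$. This gives at most $C2^{s(r_2+1)\omega}$ sets, a bound free of $n$ and $K$. Those needed for our cylinders satisfy $\nu_s(F)\le CK$.

Fix such an $F$, and let $S$ be the centered sum of the variables $\chi_s(F_{I_j})\in[0,h_s]$ over the $j$ of one parity. Expand $S^p$ into at most $N^p$ products. By repeated use of (4), the mean of each product differs from its value for independent summands by at most $4p\alpha(\ell)h_s^p$.

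For independent centered $U_j$, Rosenthal's inequality [22] states that $E|\sum U_j|^p\le C_p\{(\sum EU_j^2)^{p/2}+\sum E|U_j|^p\}$. Together with (12), it gives

$$\begin{aligned}ES^p&\le C\{(h_s\nu_s(F))^{p/2}+h_s^{p-1}\nu_s(F)+uh_s^p\}\\&\le C\{\nu_s(F)/K+u\}(h_sK)^{p/2}\le Cu2^{sr_2}(h_sK)^{p/2}.\end{aligned}$$

Thus $P\{|S|>w_s\}\le Cu2^{s(r_2-p/4)}$. By the choice of $p$, the sum over all $F$ and both parities is at most $Cu2^{-s}$.

Outside an event of probability $Cu$, (7) therefore bounds the deviation of every $\chi_s$ by $3w_s$. Since $3\sum w_s<19\delta K$, the deviation of $\chi$ is at most $20\delta K$. Adding the bounds for the three measures gives $43\delta K$. Q.E.D.

*Lemma 4:* Under the hypotheses of Theorem 3 i), for each $\delta>0$ and all large $n$,

$$P\{\Delta(n,K)>\delta K\}\le Cn^{-4}\qquad\text{for all }K\ge K_n .$$

*Proof:* It suffices to treat $\delta\le1$ and the level $3\delta K$. Let $A=\omega+5$, and choose $L=O((\log n)^{1/\gamma})$ with $\alpha(L)\le n^{-2A-4}$. Put $z_0=A\log n/(\delta K)$. Uniformly in $K\ge K_n$, we have $z_0L\to0$ and $z_0^2LK=o(\log n)$.

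Fix $F\in\mathcal F$. Let $P_1,P_2,\dots$ be the pieces of length $L$ of one parity, and put $V_j=\xi(F_{P_j})$ and $U_j=V_j-EV_j$. With $f(y)=e^y-1-y$ and $|z|\le2z_0$, convexity and the conditional exponential moment give

$$0\le\log Ee^{zU_j}\le Ef(|z|V_j)\le\frac1L\sum_{i\in P_j}Ef\big(|z|Lg_iI_{\{(i,X_i)\in F\}}\big)\le Cz_0^2L\lambda(F_{P_j}).$$

Hence $\prod_jEe^{zU_j}\le n$ for large $n$.

Take $z=\pm z_0$ and $W_j=e^{zU_j}/Ee^{zU_j}$, so that $EW_j=1$ and $EW_j^2\le n$. Let $\Pi_0=1$. Put $\Pi_j=\Pi_{j-1}W_j$ if $\Pi_{j-1}<n^{A-1}$, and $\Pi_j=\Pi_{j-1}$ otherwise.

Truncating $V$ at $\alpha^{-1/2}\|V\|_2$ in (4) gives $|\mathrm{cov}(U,V)|\le6\alpha^{1/2}\|U\|_\infty\|V\|_2$. Therefore $E\Pi_j-E\Pi_{j-1}\le6/n$, and the last $\Pi_j$ has mean at most 7. If $z\sum U_j>A\log n$, the last $\Pi_j$ is at least $n^{A-1}$. Thus $P\{|\sum U_j|>\delta K\}\le14n^{1-A}$. Sum over $F$ and both parities, and use (7). Q.E.D.

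Let $\Omega(n,K,\delta)$ be the event that, for all three sequences $\{g_i\}$ and all cylinders $D$,

$$|\xi(D)-\bar\xi(D)|\le\delta(K+\lambda(D)).$$

It occurs if $\Delta(n,2^sK)\le\delta2^{s-1}K$ for all three sequences and all $0\le s\le1+\log_2n$. Under C0 and C2, Lemma 3 and (3) give

$$P\{\Omega(n,K,\delta)^c\}\le Cn\psi(K).\tag{13}$$

Under the hypotheses of Theorem 3 i), Lemma 4 gives

$$\sum_nP\{\Omega(n,K_n,\delta)^c\}<\infty.\tag{14}$$

*Lemma 5:* Assume C0. For every $\epsilon>0$ there are $\delta,c>0$ such that the following holds on $\Omega(n,K,\delta)$. Let $n'\le n$, and let $q$ be the estimate (1) built from the first $n'$ pairs with nonincreasing weights $v_i$. If $v_1\le1/K$ and $\sum_{i>c\beta_{n'}}v_i\le c$, then

$$\|q-Q\|_\infty\le\epsilon\qquad\text{and}\qquad\min_{i\le n'}Q(X_i)\le\min_BQ+\epsilon .$$

*Proof:* Choose $\rho>0$ so that $|Q(x)-Q(y)|\le\epsilon/3$ for $x,y\in B$ with $\|x-y\|\le\rho$. By compactness, all closed balls of radius $\rho$ centered in $B$ have $G$-measure at least some $c_0>0$. Take $\delta,c\le c_0/4$ with $16\delta\le\epsilon/3$ and $2c\sup_B|Q|\le\epsilon/3$.

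The assumptions on the weights give $1/2\le c\beta_{n'}v_1$, so $K\le\beta_{n'}$. Each of the above balls thus contains at least

$$(1-\delta)c_0\beta_{n'}-\delta K\ge c\beta_{n'}>0$$

of the first $n'$ inputs. This proves the second assertion. It also gives $|\sum_iv_iQ(X_i^x)-Q(x)|\le2\epsilon/3$ for $x\in B$.

Suppose that the $k$th neighbor of $x$ is $X_j$, at distance $R$. The first $k$ neighbors are the $X_i$ with $i\le j$ in the closed ball of radius $R$, together with the $X_i$ with $j<i\le n'$ in the open ball. They therefore correspond to two disjoint cylinders $D_1,D_2$.

Taking $g_i=1$ shows that $\lambda(D_1)+\lambda(D_2)\le2k+2K$. The sequences $Z_i^+$ and $Z_i^-$ have the same mean measure $\bar\xi$, because $E\{Z_i\mid X_i\}=0$. Hence

$$\Big|\sum_{i\le k}(Y_i^x-Q(X_i^x))\Big|\le8\delta(K+k).$$

Summation by parts, with $v_{n'+1}=0$, bounds the weighted noise by

$$8\delta\sum_k(v_k-v_{k+1})(K+k)=8\delta(Kv_1+1)\le\epsilon/3 .$$

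Q.E.D.

*Proof of Theorems 1, 3 i), 4 i), 5 and 6:* Lemma 5 and (13) give Theorem 4 i) and, with C1, the first part of Theorem 1.

For the second part, let $K_n^*=\inf_{m\ge n}K_m$. Since $\psi(K_n^*)$ is nonincreasing and summable, $\sum_j2^j\psi(K^*_{2^j})<\infty$. By (13) and the Borel–Cantelli lemma, with probability one $\Omega(2^{j+1},K^*_{2^j},\delta)$ occurs for all large $j$. Lemma 5 then covers all sample sizes between $2^j$ and $2^{j+1}$.

Theorem 3 i) follows from (14) and Lemma 5. All of this was done in the model of Section V, which proves Theorem 5. Theorem 6 follows from both assertions of Lemma 5 and the inequality $Q(X_n^*)\le\min_{i\le n}Q(X_i)+2\|q_n-Q\|_\infty$. Q.E.D.

The lower bounds use sequences that stay constant for a random time, a familiar source of counterexamples under mixing [18]. Let $(T_j,W_j,A_j)$, for all integers $j$, be independent identically distributed *marks*. Here $W_j\in R^d$, $A_j\ge1$, and $T_j$ is a positive integer, with $P\{T_j=1\}>0$ and $E\{T_jA_j\}<\infty$. Let $\sigma_j$ be independent symmetric signs, independent of the marks.

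Put $I_j=\{j,\dots,j+T_j-1\}$. Call $j$ *fresh* if it belongs to no $I_i$ with $i<j$. This event depends only on earlier marks and has probability

$$p_0=\prod_{s\ge1}P\{T_0\le s\}>0 .$$

The intervals of fresh indices are disjoint. Set $(X_i,Y_i)=(W_j,\sigma_jA_j)$ if $i\in I_j$ with $j$ fresh, and $(X_i,Y_i)=(0,0)$ if there is no such $j$. This sequence is stationary, $Q=0$, and

$$P\{|Y_i|>y\}\le E\{T_0I_{\{A_0>y\}}\},\qquad\alpha(m)\le3\sum_{s\ge m/2}P\{T_0>s\}.\tag{15}$$

The first inequality is a union bound over $j\le i$. For the second, replace the marks and signs with $j\le0$ by independent copies. The new sequence is independent of the old one up to time 0. The two agree from time $m$ on, unless an old or new interval starting at some $j\le0$ reaches $\lceil m/2\rceil$, or an interval starting at some $1\le j<\lceil m/2\rceil$ reaches $m$.

*Proof of Theorems 2 and 4 ii):* Take $\psi$ and $\tau$ from the table. Both $\tau(h)$ and $h/\tau(h)$ are continuous, nondecreasing and equal to 1 at $h=1$. Let $P\{R_j\ge h\}=\psi(h)$ for $h\ge1$, and put

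$$T_j=\lfloor\tau(R_j)\rfloor,\qquad A_j=R_j/T_j .$$

Let $W_j$ be uniform on $[0,1]^d$ and independent of $R_j$. Then $F_x$ is the same for all $x\ne0$ and $ER_j<\infty$, so the distributional assumptions of C0 hold.

In cases A and B we have $\psi=\tau^{-a-1}$, so $P\{T_j\ge m\}=m^{-a-1}$. In case C, $P\{T_j\ge m\}=O(e^{-cm^\gamma})$, or $T_j=1$ if $\gamma=\infty$. Thus (15) gives the required mixing rates.

Next, $A_j\le2R_j/\tau(R_j)$, and by (3),

$$E\{T_jI_{\{R_j\ge h\}}\}\le\sum_{s\ge0}\tau(2^{s+1}h)\psi(2^sh)\le C\tau(h)\psi(h).$$

In cases A and C, $\tau(h)\psi(h)=(h/\tau(h))^{-t}$. In case B, $A_j\le2\Lambda_\kappa(R_j)$ and $\tau(h)\psi(h)\le Ch^{1-r_1}$. Thus (15) also gives the required tails.

Suppose that some fresh $j$ with $1\le j\le n-k+1$ has $R_j\ge k$. With probability one, the coefficient of $\sigma_j$ in $q_{n,k}(W_j)$ is then $\min(T_j,k)A_j/k\ge1$. Whatever the other signs are, one of the two values of $\sigma_j$ makes $|q_{n,k}(W_j)|\ge1$. On this event, therefore,

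$$P\{\|q_{n,k}-Q\|_\infty\ge1\mid\text{marks}\}\ge1/2 .\tag{16}$$

For a finite set of indices and numbers $h_j\ge1$, let $P^*$ be the probability that one of these indices is fresh and has $R_j\ge h_j$. Put $z=\sum\psi(h_j)$. The probability that $j$ is the first such index is at least $(p_0-P^*)\psi(h_j)$, since $R_j$ is independent of earlier marks. Summing over $j$ gives

$$P^*\ge p_0z/(1+z).\tag{17}$$

With $h_j=k$ and $1\le j\le n-k+1$, (16) and (17) prove Theorem 4 ii), and hence Theorem 2 i).

Now let $k_n$ be nondecreasing with $\sum\psi(k_n)=\infty$. Then $\sum\psi(k_{2j})=\infty$. Applying (17) to the tails of this series shows that, with probability at least $p_0$, infinitely many fresh $j\ge1$ have $R_j\ge k_{2j}$. For large $j$ we have $k_{2j}\le j$, so (16) applies with $n=2j$. By the reverse Fatou lemma, conditionally on the marks, $\|q_{n,k_n}-Q\|_\infty\ge1$ infinitely often with probability at least $p_0/2$. Q.E.D.

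*Proof of Theorem 3 ii):* Let $A_j=1$, and let $P\{T_j=m\}$ be proportional to $e^{-m^\gamma}$, with $T_j=1$ if $\gamma=\infty$. Given $T_j=m$, let $W_j$ be uniform on the segment $S_m=[2^{-m},\frac54 2^{-m}]$ of the first coordinate axis. The support is compact, and (15) gives the required mixing rate. The length of $S_m$ is less than its distance from the rest of the support.

Suppose that $k_n=O((\log n)^{1+1/\gamma})$ along a subsequence, and consider large $n$ in it. Let $L=\lfloor(\frac12\log n)^{1/\gamma}\rfloor$ and $s=\lceil k_n/L\rceil$. Then $s\le A\log n$ for some constant $A\ge1$.

The observations in $S_L$ form clusters of $L$ equal points, apart from at most two clusters cut off by the ends of the sample. The number of complete clusters has mean $p_0z$, where $z=(n-L+1)P\{T_0=L\}\ge\sqrt n/C$. It is bounded by a binomial variable of mean $z$, so its second moment is at most $2z^2$. By the Paley–Zygmund inequality, it is at least $p_0z/2$ with probability at least $p_0^2/8$.

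Fix marks for which this happens. Order the clusters along $S_L$ and form consecutive groups of $2s-1$, discarding groups that contain an incomplete cluster. At least $\sqrt n/(C\log n)$ groups remain. At the middle cluster of a group, $q_{n,k_n}$ is an average of $s$ signs from that group, with nonincreasing weights.

Let $\delta=1/(4A)$. The average is at least $\delta$ if the first $\lceil\delta s\rceil$ signs are positive and the weighted sum of the others is nonnegative. This has probability at least $2^{-\delta s-2}\ge n^{-1/4}/4$, independently for different groups. With conditional probability tending to one, it happens in some group. Hence

$$\limsup_nP\{\|q_{n,k_n}-Q\|_\infty\ge\delta\}\ge p_0^2/8 .$$

Q.E.D.
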